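# Newton's method without smoothing: a counterexample to local convergence in $W^{1,\infty}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for Newton's method in Lebesgue spaces compensate the norm gap of a Nemyckii operator by a smoothing property of the linearized equation. We show that an $L_\infty$-neighbourhood is no substitute for smoothing, although it is one for second order sufficient conditions. Our example is the scalar, analytic, uniformly elliptic equation $-\mu\Delta y-\operatorname{div}(\nabla y/\sqrt{1+|\nabla y|^2})=0$ on the unit disc, with zero boundary values. For $0<\mu<1/16$, every $W^{1,\infty}$-neighbourhood of the solution contains a Lipschitz starting value whose undamped Newton iterates approach a nontrivial cycle of period two. For $\mu>\sqrt{2/27}$ the method converges in $H^1_0$ from every starting value. The counterexample carries over to a strongly convex optimal control problem.

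**AMS MSC 2020:** 49M15, 35J62, 65J15

**Keywords:** Nemyckii operators, Newton methods in function space, norm gap, two-norm discrepancy

## 1 Introduction

A nonlinear Nemyckii operator can in general be differentiated in $L_p$, $p<\infty$, only at the price of some integrability. This norm gap affects both the convergence theory of Newton's method and the theory of second order sufficient conditions. In this note we show that it does more harm to the first than to the second.

Schiela [11] treats both topics by one continuity lemma. Following [9, 13], he proves local superlinear convergence of Newton's method if the inverse of the linearization maps $L_q$ to $L_p$ with $q<p$ [11, Theorem 3.2]. A similar smoothing property yields local optimality in $L_2$ [11, Theorem 4.2]. Without smoothing, the second result survives for sufficiently smooth nonlinearities if one passes to an $L_\infty$-neighbourhood [11, Remark 4.3]. The analogy suggests that the first result should survive as well. Does Newton's method converge from an $L_\infty$-neighbourhood, if the nonlinearity is smooth and the linearization is boundedly invertible with $q=p$ for every $1<p<\infty$?

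The answer is yes if the linearization is also invertible in $L_\infty$. This is the situation in the optimal control of ODEs (cf. [1], and recently [7]). Elliptic equations with a nonlinearity in the gradient do not have this property. For them the classical local theory works in Hölder spaces or after discretization (cf. e.g. [10]). Egger, Engertsberger and Radu [5] prove global linear convergence of a damped method, and report a radius of quadratic convergence that depends on the mesh. For nonlinearities like ours, small domains of convergence are familiar from computations [2].

Two obstructions are well known. Remainder estimates fail without a norm gap [9], and singular integrals are unbounded on $L_\infty$. Neither decides the question, because the iterates might leave the $L_\infty$-neighbourhood on a small set and still converge in $L_2$.

We give a negative answer for the minimal surface operator plus $\mu$ times the Laplacian on the unit disc, with $0<\mu<1/16$. There are starting values with arbitrarily small gradient error in $L_\infty$ for which all undamped Newton steps are well defined, but the iterates do not even converge as distributions. We know of no earlier example of this kind for a smooth, strongly convex elliptic problem. The starting values are Lipschitz and piecewise smooth. For smooth starting values and for finite elements we obtain arbitrarily long stagnation.

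The main step is to prescribe the gradients of arbitrarily many iterates at one point, while the starting value stays small and the sequence still converges. Near that point the iteration then amplifies a small perturbation until a stable cycle captures it. We borrow three techniques: the superposition of bumps on separated scales, a standard way to disprove $L_\infty$-estimates such as those studied in [4]; the regularity of tangential derivatives and normal fluxes in laminates [3]; and algebraic decay at the cost of derivatives, as in [6].

Section 2 introduces the model problem and proves global convergence for $\mu>\sqrt{2/27}$. In Section 3 we prescribe the iterates at a point, and in Section 4 we follow a perturbation on a thin annulus. Section 5 contains the main theorem and its application to optimal control.

## 2 The Model Problem and its Newton Map

Let $\Omega\subset\mathbb R^2$ be the open unit disc and $\mu>0$. Put $\langle\xi\rangle:=\sqrt{1+|\xi|^2}$ and $f(\xi):=\xi/\langle\xi\rangle$. We consider

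$$-\mu\Delta y-\operatorname{div}f(\nabla y)=0,\qquad y\in H^1_0(\Omega).\tag{1}$$

This is the Euler equation of the strongly convex functional $\int_\Omega\langle\nabla y\rangle+\frac\mu2|\nabla y|^2\,dx$, and its only solution is $y_*=0$. We abbreviate

$$\alpha(t):=\mu+\langle t\rangle^{-3},\qquad\beta(t):=\mu+\langle t\rangle^{-1},\qquad\gamma(t):=(t^2-1)\langle t\rangle^{-3}.$$

The matrix $A(\xi):=\mu I+f'(\xi)=\beta(|\xi|)I-\langle\xi\rangle^{-3}\xi\xi^T$ has the eigenvalue $\alpha(|\xi|)$ along $\xi$ and $\beta(|\xi|)$ across $\xi$. Both lie in $[\mu,1+\mu]$.

The Newton step $y_{k+1}=\mathcal N(y_k)\in H^1_0$ is the weak solution of

$$\operatorname{div}\Gamma(\nabla y_k,\nabla y_{k+1})=0,\qquad\Gamma(\xi,\zeta):=\mu\xi+f(\xi)+A(\xi)(\zeta-\xi)=A(\xi)\zeta+\frac{|\xi|^2}{\langle\xi\rangle^3}\,\xi.\tag{2}$$

By the Lax–Milgram lemma, $\mathcal N$ is defined on all of $H^1_0$. We call its orbits *Newton sequences*.

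For orthogonal $O$ we have $\Gamma(O\xi,O\zeta)=O\Gamma(\xi,\zeta)$. In particular, $\Gamma$ is odd. Since $A$ is a Hessian, $B(\xi,\zeta):=D_\xi\Gamma(\xi,\zeta)$ is the derivative of $A$ at $\xi$ in the direction $\zeta-\xi$. Direct computation gives

$$B(te_1,te_1+d)=-\frac{t}{\langle t\rangle^3}\begin{pmatrix}3\langle t\rangle^{-2}d_1&d_2\\ d_2&d_1\end{pmatrix},\qquad\Gamma(\xi,-\xi)=(\gamma(|\xi|)-\mu)\,\xi.\tag{3}$$

We write $M[n]:=n^TMn$ for a matrix $M$. All constants may depend on $\mu$.

The scalar Newton map for $\mu t+t/\langle t\rangle=0$ is $t\mapsto-g(t)$, where

$$g(t):=\frac{t^3}{1+\mu\langle t\rangle^3}=t+\frac{t(\gamma(t)-\mu)}{\alpha(t)}.$$

The function $g$ is increasing and less than $1/\mu$. On $[0,\infty)$, $\gamma$ increases up to $\gamma(\sqrt5)=\mu_c:=\sqrt{2/27}$ and then decreases to $0$. Hence for $\mu<\mu_c$ there is exactly one $\tau>\sqrt5$ with $\gamma(\tau)=\mu$. In this case $g$ maps $\mathcal I:=[\sqrt5,2/\mu]$ into its interior, and the iterates of $g$ converge to $\tau$ uniformly on $\mathcal I$.

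**Lemma 2.1** (Continuity of the Newton Map). *Let $Y_i\subset H^1_0$ be closed subspaces with $\operatorname{dist}(w,Y_i)\to0$ for all $w\in H^1_0$, and let $\mathcal N_i$ be the Galerkin approximation of (2) in $Y_i$. If $y^i\to y$ in $H^1_0$, then $\mathcal N_i(y^i)\to\mathcal N(y)$ in $H^1_0$. In particular, $\mathcal N$ is continuous.*

*Proof.* Let $w=\mathcal N(y)$ and choose $w^i\in Y_i$ with $w^i\to w$. Testing both equations with $v=\mathcal N_i(y^i)-w^i$ gives

$$\mu\|\nabla v\|_{L_2}\le\|\Gamma(\nabla y^i,\nabla w^i)-\Gamma(\nabla y,\nabla w)\|_{L_2}.$$

The function $\Gamma$ is continuous and grows at most linearly, so its Nemyckii operator is continuous on $L_2$ [11, Lemma 2.1]. □

We will use Moser's inequalities on $\Omega$ and on the circle [12, Section 13.3]. They state that

$$\|uv\|_{H^m}\le C(\|u\|_{L_\infty}\|v\|_{H^m}+\|v\|_{L_\infty}\|u\|_{H^m}),\qquad\|Q(u)\|_{H^m}\le C\|u\|_{H^m},\tag{4}$$

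the latter for smooth $Q$ with $Q(0)=0$ and $\|u\|_{L_\infty}\le1$. If also $Q'(0)=0$, the two together give $\|Q(u)\|_{H^m}\le C\|u\|_{L_\infty}\|u\|_{H^m}$.

If $y_0\in C^\infty(\overline\Omega)$, then all iterates belong to $C^\infty(\overline\Omega)$ by elliptic regularity. We call such a Newton sequence *regular* if in addition $\|\nabla y_k\|_{L_\infty}\to0$.

**Lemma 2.2.** *A regular Newton sequence converges to $0$ in $C^m(\overline\Omega)$ for every $m$.*

*Proof.* The function $\Gamma(\xi,\zeta)-(1+\mu)\zeta$ vanishes to second order at the origin. Regularity for the Laplacian and (4) give

$$\|\nabla y_{k+1}\|_{H^m}\le o(1)\,(\|\nabla y_k\|_{H^m}+\|\nabla y_{k+1}\|_{H^m})\qquad(k\to\infty).$$

So $y_k\to0$ in every $H^m$. □

For large $\mu$ no counterexample exists.

**Proposition 2.3** (Global Convergence). *If $\mu>\mu_c$, then every Newton sequence converges to $0$ in $H^1_0$.*

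*Proof.* For $t,u\ge0$ let $H(t,u):=\alpha(t)u^2-t^3\langle t\rangle^{-3}u$. Then $\Gamma(\xi,\zeta)\cdot\zeta\ge H(|\xi|,|\zeta|)$ and $H(t,t)=(\mu-\gamma(t))t^2$. Define

$$\Lambda(u):=\int_0^u\partial_2H(v,v)\,dv=\int_0^u(\alpha(v)+\mu-\gamma(v))\,v\,dv,$$

so that $0\le\Lambda(u)\le Cu^2$. Since $\partial_2H(t,v)$ is nonincreasing in $t$, we have $H(t,u)-H(t,t)\ge\Lambda(u)-\Lambda(t)$, both for $u\ge t$ and for $u\le t$. Testing (2) with $y_{k+1}$ yields

$$0\ge(\mu-\mu_c)\|\nabla y_k\|_{L_2}^2+\int_\Omega\Lambda(|\nabla y_{k+1}|)-\Lambda(|\nabla y_k|)\,dx.$$

Summation shows $\sum_k\|\nabla y_k\|_{L_2}^2<\infty$. □

## 3 Prescribing the Iterates at a Point

Fix $0<\mu<1$, $0<t_0<1$ and $N\ge1$. We want a regular Newton sequence for which $\|\nabla y_0\|_{L_\infty}$ is about $t_0$, and whose gradients at the origin are close to

$$\xi^*_k:=t_ke_1,\qquad\text{where } t_k:=(-1)^k\sqrt3\ \text{ for }1\le k\le N,\quad t_k:=0\ \text{ for }k>N.\tag{5}$$

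For a sequence $\xi=(\xi_k)_{k\ge0}$ in $\mathbb R^2$ and $n\in S^1$ put

$$A_k:=A(\xi_k),\quad B_k:=B(\xi_k,\xi_{k+1}),\quad m_0(n):=1,\quad m_{k+1}(n):=-\frac{B_k[n]}{A_k[n]}\,m_k(n).$$

Thus $m_k$ is the Fourier multiplier of $k$ linearized Newton steps, with coefficients frozen at $\xi$.

We call a path of sequences $\xi(s)$, $0\le s\le N+1$, *admissible* if the following holds:

(i) $\xi(0)=0$, $\xi_k\equiv0$ for $k>N$, and $\xi$ is smooth on each interval $[l,l+1]$, $l=0,\dots,N$.

(ii) There are odd functions $\nu_s\in C^\infty(S^1)$, bounded in every $C^m$ uniformly in $s$, such that the right derivatives satisfy

$$\dot\xi_k(s)=\int_{S^1}m_k(n)\,n\,\nu_s(n)\,dn\qquad\text{for all }k\ge0,\ 0\le s<N+1.\tag{6}$$

Here $m_k$ is formed with $\xi(s)$.

**Lemma 3.1.** *There is an admissible path with $\xi(N+1)=\xi^*$ and $|\xi_0(s)|\le t_0$ for all $s$.*

*Proof.* On $[l,l+1]$ we move only $\xi_l$. We keep $\xi_k=\xi_k^*$ for $k<l$ and $\xi_k=0$ for $k>l$, and set

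$$\xi_l(l+\vartheta):=\vartheta\,t_l\,e,\qquad e:=(\cos(1-\vartheta),\sin(1-\vartheta)),\qquad0\le\vartheta\le1.$$

Then $B_{l+1}=0$, so (6) is trivial for $k\ge l+2$. By (3),

$$B_l=|\xi_l|^2\hat B_l,\qquad\hat B_l=\langle\xi_l\rangle^{-3}\operatorname{diag}(3\langle\xi_l\rangle^{-2},1)\quad\text{in the frame }(e,e^\perp).$$

Since $\dot\xi_{l+1}=0$, it suffices to solve (6) with $\hat B_l$ in place of $B_l$. We make this replacement.

We claim that for $0\le i\le j\le l$ and all $\vartheta\in[0,1]$, the matrix $B_i$ is nonzero and not a multiple of $A_j$. Let $a:=\alpha/\beta$ and $b(t):=3\langle t\rangle^{-2}$. For $|t|\le\sqrt3$ we have $\mu(\langle t\rangle^2-3)<1\le2/\langle t\rangle$, which means $a(t)<b(t)$. This settles the case $i=j=l$.

Let $i<l$ and $d:=\xi_{i+1}-\xi_i$. The signs of the $t_k$ alternate, so $d_1\ne0$ and $d_2/d_1\ge0$. By (3),

$$(B_i)_{22}\neq0,\qquad(B_i)_{11}/(B_i)_{22}=b(t_i),\qquad(B_i)_{12}/(B_i)_{22}\ge0.$$

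There are three cases.

- If $j<l$, or if $j=l$ and $\vartheta=1$, then $(A_j)_{11}/(A_j)_{22}=a(t_j)<b(t_j)\le b(t_i)$.
- If $j=l$ and $0<\vartheta<1$, then $(A_j)_{12}/(A_j)_{22}<0$.
- If $j=l$ and $\vartheta=0$, then $(A_j)_{11}/(A_j)_{22}=1\ne b(t_i)$.

This proves the claim.

Next we show that the odd functions $n_1m_k,\ n_2m_k$, $0\le k\le l+1$, are linearly independent. Suppose that $\sum_k(c_k\cdot n)m_k(n)=0$. By homogeneity this is an identity of rational functions on $\mathbb R^2$. Let $i$ be the first index with $c_i\ne0$. None of the $m_k$ vanishes identically, so $i\le l$. After dividing by $m_i$ and clearing denominators, we see that $B_i[n]$ divides

$$(c_i\cdot n)\,A_i[n]\cdots A_l[n]$$

in $\mathbb R[n_1,n_2]$. The definite forms $A_j[n]$ are irreducible, and by the claim they are coprime to $B_i[n]$. So a quadratic form divides a nonzero linear form, which is impossible.

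The Gram matrix of these functions in $L_2(S^1)$ is therefore invertible, and it depends smoothly on $\vartheta\in[0,1]$. Hence (6) has a solution $\nu_s$ in their span with the required bounds. □

**Lemma 3.2** (Prescribed Gradients). *For every $\delta>0$ there is a regular Newton sequence with*

$$\|\nabla y_0\|_{L_\infty}\le t_0+\delta,\qquad\sup_{k\ge0}|\nabla y_k(0)-\xi_k^*|\le\delta.$$

*Proof.* We follow the path of Lemma 3.1 by an Euler scheme of step size $\kappa$, where $1/\kappa\in\mathbb N$. Each step adds to the starting value one bump on a very small scale $\lambda$. The constants $c,C$ below depend only on $\mu$, the path and the functions $\nu_s$.

*Step 1: scaled norms.* Let $[\,\cdot\,]_{1/2}$ be the Hölder seminorm of exponent $1/2$ on $\Omega$. For $0<\lambda\le1$ put

$$|u|_\lambda:=\|u\|_{L_\infty}+\lambda^{1/2}[u]_{1/2},\qquad\|u\|_\lambda:=|u|_\lambda+\lambda^{-1}\|u\|_{L_2}.$$

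Then $\|uv\|_\lambda\le|u|_\lambda\|v\|_\lambda$. If $w\in H^1_0$ solves $\operatorname{div}(\tilde A\nabla w+F)=0$ with $\tilde A\ge\mu I$ and $|\tilde A|_\lambda\le M$, then

$$\|\nabla w\|_\lambda\le C(M)\,\|F\|_\lambda,\tag{7}$$

uniformly in $\lambda$. To see this, rescale to the disc $\Omega/\lambda$. There one combines the energy estimate with the interior and boundary $C^{1,1/2}$-estimates on discs of unit size [8, Chapter 8].

*Step 2: reduction to one Euler step.* For a regular Newton sequence $y=(y_k)$ define

$$d(y,s):=\sup_k|\nabla y_k(0)-\xi_k(s)|,\qquad D(y):=\sup_{x\in\Omega}\,\inf_{s}\,\sup_k|\nabla y_k(x)-\xi_k(s)|.$$

We will find $c\in(0,1]$ and $C$ with the following property. Let $s<N+1$ be a multiple of $\kappa$, and suppose that $\kappa$, $D(y)$ and $d:=d(y,s)$ are at most $c$. Then there is a regular Newton sequence $\tilde y$ with

$$d(\tilde y,s+\kappa)\le d+C\kappa(d+\kappa),\qquad D(\tilde y)\le\max\{D(y)+C\kappa(d+\kappa),\ d+C\kappa\}.\tag{8}$$

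This implies the lemma. Start from the zero sequence and apply (8) a total of $(N+1)/\kappa$ times. By induction, $d+\kappa\le e^{C(N+1)}\kappa$ and $D\le C'\kappa$ throughout, with $C'$ independent of $\kappa$. For small $\kappa$ all steps are thus permitted, and the final sequence has $d,D\le\delta$.

*Step 3: the bump.* Let $A_k,B_k,m_k$ belong to $\xi(s)$. Fix $\phi\in C_c^\infty(0,\infty)$ with $\int\omega\phi(\omega)\,d\omega=1$, and set

$$z_k(x):=\int_0^\infty\!\!\int_{S^1}\sin(\omega\,n\cdot x)\,m_k(n)\,\nu_s(n)\,\phi(\omega)\,dn\,d\omega.$$

The Fourier transform of $z_k$ is smooth and supported in a fixed annulus. So the $z_k$ are Schwartz functions, with bounds uniform in $s$. Moreover,

$$\nabla z_k(0)=\dot\xi_k(s),\qquad\operatorname{div}(A_k\nabla z_{k+1}+B_k\nabla z_k)=0,\qquad z_k=0\ \text{ for }k\ge N+2.$$

Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $0$, and put

$$v_k(x):=\kappa\lambda\,\chi(x)\,z_k(x/\lambda),\qquad Z_k(x):=\kappa\,(\nabla z_k)(x/\lambda).$$

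We have $\|Z_k\|_\lambda\le C\kappa$. The rapid decay of $z_k$ shows that, for every fixed smooth function $b$,

$$\|\nabla v_k-Z_k\|_\lambda\to0,\qquad\|(b-b(0))Z_k\|_\lambda\to0\qquad(\lambda\to0).\tag{9}$$

Let $\tilde y$ be the Newton sequence starting at $y_0+v_0$, and let $w_k:=\tilde y_k-y_k$. Subtracting the two Newton equations gives

$$\operatorname{div}(\tilde A_k\nabla w_{k+1}+\tilde B_k\nabla w_k)=0,\tag{10}$$

where $\tilde A_k:=A(\nabla\tilde y_k)$ and $\tilde B_k:=\int_0^1B(\nabla y_k+t\nabla w_k,\nabla y_{k+1})\,dt$.

*Step 4: error estimates.* We choose $\lambda$ after $y$ and $\kappa$. By Lemma 2.2, $\sup_k\|y_k\|_{C^2}<\infty$. For small $\lambda$ we therefore have $|\nabla y_k|_\lambda\le C$ for all $k$, and $|\nabla y_k|_\lambda\le2c$ for $k>N$. We show by induction that, for small $\lambda$,

$$\|\nabla w_k-Z_k\|_\lambda\le C\kappa(d+\kappa),\qquad0\le k\le N+2.\tag{11}$$

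For $k=0$ this follows from (9). If (11) holds for $k$, then $\|\nabla w_k\|_\lambda\le C\kappa$ and $|\tilde A_k|_\lambda+|\tilde B_k|_\lambda\le C$. The function $w=w_{k+1}-v_{k+1}$ solves $\operatorname{div}(\tilde A_k\nabla w+F)=0$ with

$$F=\tilde B_k(\nabla w_k-Z_k)+\tilde A_k(\nabla v_{k+1}-Z_{k+1})+(\tilde A_k-A_k)Z_{k+1}+(\tilde B_k-B_k)Z_k.$$

The first two terms are controlled by (11) and (9). In the third we split

$$\tilde A_k-A_k=\big(\tilde A_k-A(\nabla y_k)\big)+\big(A(\nabla y_k)-A(\nabla y_k(0))\big)+\big(A(\nabla y_k(0))-A_k\big).$$

These parts contribute at most $C\kappa^2$, $o(1)$ as $\lambda\to0$, and $C\kappa d$ to $\|F\|_\lambda$. The fourth term is split in the same way. Now (7) and (9) give (11) for $k+1$.

For $k\ge N+2$ we use $B(0,0)=0$. As long as $\|\nabla w_k\|_\lambda\le1$, (7) and (10) yield

$$\|\nabla w_{k+1}\|_\lambda\le C(c+\|\nabla w_k\|_\lambda)\,\|\nabla w_k\|_\lambda.$$

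By (11), $\|\nabla w_{N+2}\|_\lambda\le Cc$. If $c$ is small, these norms are thus at least halved in each further step. So $\tilde y$ is regular, and (11) holds for all $k$.

Finally, $Z_k(0)=\xi_k(s+\kappa)-\xi_k(s)+O(\kappa^2)$, so (11) gives the first inequality in (8). For $|x|\ge\sqrt\lambda$ we have $Z_k(x)=o(1)$. For $|x|\le\sqrt\lambda$ we have $\nabla y_k(x)=\nabla y_k(0)+o(1)$. Both statements are uniform in $k$ and $x$, and they give the two entries of the maximum in (8). □

## 4 Newton's Method on Thin Annuli

We use polar coordinates $(r,\varphi)$. Fix $0<r_0<1/2$. For $0<h<1/2$ let $R_h:=\{r_0<r<r_0+h\}$, and let $\psi_h\in H^1_0$ be the radial function with $\nabla\psi_h=\mathbf 1_{R_h}e_r$. Constants in this section may depend on $r_0$, but never on $h$.

For a vector field $u$, the derivative $\partial_\varphi$ acts on the polar components $u^r,u^\varphi$. It generates rotations, so it commutes with $\nabla$ and $\operatorname{div}$ and preserves smoothness at the origin. The formulas for $\Gamma$, $A$ and $B$ remain valid in polar components. We set

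$$\|u\|_{[j]}^2:=\sum_{i=0}^j\|\partial_\varphi^iu\|_{L_2(\Omega)}^2.$$

**Lemma 4.1.** *If $w\in H^1_0$ and $\operatorname{div}\sigma=0$, then almost everywhere in $\{r>r_0/2\}$*

$$|(\nabla w)^\varphi|\le C\|\nabla w\|_{[2]},\qquad|\sigma^r|\le C\|\sigma\|_{[2]}.$$

*Proof.* Let $v=r(\nabla w)^\varphi$ or $v=r\sigma^r$. Then $\partial_rv$ equals $\partial_\varphi(\nabla w)^r$ or $-\partial_\varphi\sigma^\varphi$, respectively. So the right hand side bounds $v$, $\partial_\varphi v$, $\partial_rv$ and $\partial_r\partial_\varphi v$ in $L_2$. Apply the one-dimensional Sobolev inequality in each variable. □

Thus the tangential derivative and the normal flux hardly change across a thin annulus. This leads to the following recursion for the jump $\eta_k$ of the normal derivative:

$$n\cdot\Gamma(\xi_k+\eta_kn,\ \xi_{k+1}+\eta_{k+1}n)=n\cdot\Gamma(\xi_k,\xi_{k+1}),\qquad n\in S^1.\tag{12}$$

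The left hand side is affine in $\eta_{k+1}$ with slope at least $\mu$. Hence $\eta_{k+1}$ is a smooth function of $(\eta_k,\xi_k,\xi_{k+1},n)$. For $\xi_k=\xi_{k+1}=0$ it equals $-g(\eta_k)$.

**Lemma 4.2** (The Thin Annulus Limit). *Let $(y_k)$ be a regular Newton sequence and $\eta_0\in\mathbb R$. Define $\eta_k(n)$ by (12) with $\xi_k=\nabla y_k(r_0n)$. Let $(y_k^h)$ be the Newton sequence starting at $y_0+\eta_0\psi_h$. Then each $y^h_k$ is Lipschitz, is smooth in $\{r<r_0\}$, and has $\|\nabla y_k^h\|_{[j]}<\infty$ for all $j$. For fixed $k$ and $h\to0$:*

*(i) $\|\nabla y_k^h-\nabla y_k\|_{[j]}\to0$ for all $j$, and $y_k^h\to y_k$ in $C^\infty_{\rm loc}(\{r<r_0\})$.*

*(ii) $\|\nabla y_k^h-\nabla y_k-\eta_k(e_r)\nabla\psi_h\|_{L_\infty}\to0$.*

*Proof.* Let $\sigma_k^h:=\Gamma(\nabla y_k^h,\nabla y_{k+1}^h)$ and $\sigma_k:=\Gamma(\nabla y_k,\nabla y_{k+1})$. Solving the radial component of the first definition for the radial derivative, we find a smooth function $\Theta$ with

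$$(\nabla y_{k+1}^h)^r=\Theta\big(\nabla y_k^h,\ (\nabla y_{k+1}^h)^\varphi,\ (\sigma_k^h)^r\big).\tag{13}$$

We first show by induction on $k$ that, uniformly in $h$, each $\partial_\varphi^j\nabla y_k^h$ is bounded in $L_\infty$ and $y_k^h$ is bounded in $C^\infty_{\rm loc}(\{r<r_0\})$. This is clear for $k=0$. If it holds for $k$, then the coefficients and the right hand side of the linear equation (2) have bounded angular derivatives of all orders. Difference quotients in $\varphi$ and the energy estimate bound $\|\nabla y_{k+1}^h\|_{[j]}$, and hence $\|\sigma_k^h\|_{[j]}$, for all $j$. Interior regularity gives the bounds in $\{r<r_0\}$. In $\{r>r_0/2\}$, Lemma 4.1 bounds all angular derivatives of $(\nabla y_{k+1}^h)^\varphi$ and $(\sigma_k^h)^r$. Then (13) bounds those of $(\nabla y_{k+1}^h)^r$.

Since $\psi_h\to0$ in $H^1_0$, Lemma 2.1 gives $\nabla y_k^h\to\nabla y_k$ in $L_2$, and so $\sigma_k^h\to\sigma_k$ in $L_2$. Interpolation with the uniform bounds yields (i), and also $\|\sigma_k^h-\sigma_k\|_{[2]}\to0$.

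On $\{r\le r_0/2\}$, (ii) follows from (i). On $\{r>r_0/2\}$, Lemma 4.1 shows that the last two arguments in (13) converge uniformly to $(\nabla y_{k+1})^\varphi$ and $\sigma_k^r$. With these limits as arguments, the fields $\nabla y_k+\eta_k(e_r)\nabla\psi_h$ satisfy (13) exactly outside $R_h$. By (12) they satisfy it up to $O(h)$ in $R_h$. Now (ii) follows by induction on $k$. □

### 4.1 Amplification of a Small Jump

The sequence (5) was chosen because it amplifies a jump for all normals $n$ at once.

**Lemma 4.3.** *Let $0<\mu<1/16$ and $0<t_0<1$. There are $\eta_0,\delta\in(0,t_0)$ and $N\ge1$ with the following property. Suppose that the functions $\xi_k:S^1\to\mathbb R^2$ converge to $0$ uniformly, and that $|\xi_k(n)-\xi_k^*|\le2\delta$ for all $k$ and $n$. Then the solution of (12) satisfies $(-1)^k\eta_k(n)\to\tau$ uniformly in $n$.*

*Proof.* Put $p_k:=(-1)^k\eta_k$. We first consider $\xi_k=\xi_k^*$.

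*The first step.* We have $p_1=\eta_0B_0[n]/A_0[n]+O(\eta_0^2)$, and $B_0$ is positive definite by (3). Fix $\eta_0\in(0,t_0)$ so small that $\min_np_1>0$.

*The steps $1\le k<N$.* Write $\xi:=\sqrt3e_1$, $\zeta:=\xi+p_kn$ and $V(\zeta):=\gamma(|\zeta|)\zeta$. Note that $V(\xi)=\xi/4$. By (3) and the oddness of $\Gamma$, (12) becomes

$$A(\zeta)[n]\,(p_{k+1}-p_k)=n\cdot(V(\zeta)-V(\xi))-\mu p_k.\tag{14}$$

We claim that

$$(V(\zeta)-V(\xi))\cdot(\zeta-\xi)\ge\tfrac1{16}|\zeta-\xi|^2\qquad\text{for all }|\zeta|\le6.\tag{15}$$

For fixed $|\zeta|$ both sides are affine in $\zeta\cdot\xi$. So it suffices to take $\zeta=te_1$ with $|t|\le6$ and $t\ne\sqrt3$. With $z:=t/\langle t\rangle$ we have $t\gamma(t)=2z^3-z$, and

$$\frac{t\gamma(t)-\sqrt3/4}{t-\sqrt3}=\frac{z-\sqrt3/2}{t-\sqrt3}\cdot\Big(2z^2+\sqrt3z+\frac12\Big).$$

The two factors have the following lower bounds.

| range of $t$ | first factor | reason | second factor |
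|---|---|---|---|
| $[-6,-\sqrt3]$ | $1/8$ | $z\le-\sqrt3/2$ | $1/2$ |
| $[-\sqrt3,0]$ | $1/2$ | $z\le t/2$ | $1/8$ |
| $[0,\sqrt3)$ | $1/8$ | $dz/dt\ge1/8$ | $1/2$ |
| $(\sqrt3,6]$ | $1/40$ | concavity of $z$, value at $t=6$ | $7/2$ |

This proves (15).

Let $u_k:=n\cdot\zeta=n\cdot\xi+p_k$. The tangential component of $\zeta$ has modulus at most $\sqrt3$. If $p_k>0$ and $u_k\le5$, then $|\zeta|<6$, and (14), (15) give

$$p_{k+1}\ge\Big(1+\frac{1/16-\mu}{1+\mu}\Big)p_k.$$

If $u_k\ge5$, then $u_k/\langle\zeta\rangle\ge5/\sqrt{29}$ and $\langle\zeta\rangle^2\ge26$. Using $A(\zeta)[n]\ge\mu$ in (14), we obtain

$$A(\zeta)[n]\,(u_{k+1}-5)\ge\frac{u_k}{\langle\zeta\rangle}\Big(1-\frac2{\langle\zeta\rangle^2}\Big)-5\mu-\Big(\frac14-\mu\Big)n\cdot\xi\ge\frac5{\sqrt{29}}\cdot\frac{12}{13}-\frac5{16}-\frac{\sqrt3}4>0.$$

So $p_k$ grows geometrically until $u_k\ge5$, and this inequality then persists. The values $p_k$, $k\le N$, do not depend on $N$. Hence we can fix $N$ such that $u_N\ge5$ for all $n$.

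*The step $k=N$.* Here $\xi^*_{N+1}=0$. With $\zeta=\xi+p_Nn$, (12) reads

$$A(\zeta)[n]\,p_{N+1}=\frac{u_N}{\langle\zeta\rangle}\Big(1-\frac1{\langle\zeta\rangle^2}\Big)-\frac38\,n\cdot\xi.$$

The right hand side is less than $2$, and at least $\frac5{\sqrt{29}}\cdot\frac{25}{26}-\frac{3\sqrt3}8>0.24$. Moreover, $\mu\le A(\zeta)[n]\le\mu+4\langle\zeta\rangle^{-3}<0.1$. Thus $2.4<p_{N+1}<2/\mu$, and $p_{N+1}$ lies in the interior of $\mathcal I$ for all $n$.

*The general case.* By continuity and compactness, $p_{N+1}\in\mathcal I$ remains true if $\delta$ is small. For $k>N$ and $p_k\in\mathcal I$ we have

$$|p_{k+1}-g(p_k)|\le C(|\xi_k|+|\xi_{k+1}|)\le4C\delta.$$

Since $g$ maps $\mathcal I$ into its interior, $p_k\in\mathcal I$ for all $k>N$ if $\delta$ is small. As $\xi_k\to0$, it follows that $p_{k+j}-g^j(p_k)\to0$ uniformly for each fixed $j$, where $g^j$ is the $j$-th iterate of $g$. The assertion follows because $g^j\to\tau$ uniformly on $\mathcal I$. □

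### 4.2 A Stable Cycle

Let $\mu<\mu_c$ and $\bar y:=\tau\psi_h$. By (3), $\Gamma(\nabla\bar y,-\nabla\bar y)=0$, so $\mathcal N(\pm\bar y)=\mp\bar y$. We show that this cycle attracts a neighbourhood whose size does not depend on $h$. The linearized iteration is not a strict contraction, so we will trade angular derivatives for decay.

Fix $\chi\in C_c^\infty(\{r<r_0\})$ with $\chi=1$ on $\{r\le r_0/2\}$. Denoting the Cartesian derivative by $Du$, put

$$S(u):=\|u\|_{L_\infty}+\|\chi Du\|_{L_4}.$$

**Lemma 4.4** (Uniform Stability). *Let $0<\mu<\mu_c$. There is $\delta_*>0$, depending only on $\mu$ and $r_0$, with the following property. Let $(y_k)$ be a Newton sequence and $u_k:=(-1)^k\nabla y_k-\nabla\bar y$. Suppose that $S(u_k)+\|u_k\|_{[6]}$ is finite for all $k$, and at most $\delta_*$ for $k=0$. Then $\|u_k\|_{L_\infty}=O(k^{-2})$.*

*Proof.* Write $S_k:=S(u_k)$ and $b_k:=\|u_k\|_{[2]}$.

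*Step 1: expansion.* By (2) and oddness, the field

$$\sigma_k:=\Gamma(\nabla\bar y+u_k,-\nabla\bar y-u_{k+1})=\bar Bu_k-\bar Au_{k+1}+Q_k\tag{16}$$

is divergence free. Here $\bar A:=A(\nabla\bar y)$, $\bar B:=B(\nabla\bar y,-\nabla\bar y)$, and $Q_k$ is the remainder. Outside $R_h$ we have $\bar A=(1+\mu)I$ and $\bar B=0$. In $R_h$, (3) and $\mu=\gamma(\tau)$ give, in polar components,

$$\bar A=\frac{\tau^2}{\langle\tau\rangle^3}\operatorname{diag}(1,2),\qquad\bar B=\frac{\tau^2}{\langle\tau\rangle^3}\operatorname{diag}(\theta,2),\qquad\theta:=\frac6{\langle\tau\rangle^2}<1.$$

In each of the two regions, $Q_k=Q^{(2)}(u_k)+Q^{(1)}(u_k)u_{k+1}$ with fixed smooth functions $Q^{(i)}$ that vanish to order $i$ at $0$. Let $S_k\le1$. We apply (4) on each circle and integrate in $r$. This and the chain rule give, for $j\in\{2,6\}$,

$$\|Q_k\|_{[j]}\le C\big((S_k+S_{k+1})\|u_k\|_{[j]}+S_k\|u_{k+1}\|_{[j]}\big),\qquad S(Q_k)\le CS_k(S_k+S_{k+1}).\tag{17}$$

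*Step 2: linear decay.* Equip $X:=\nabla H^1_0$ with the scalar product $\int\bar Au\cdot v$. Define $P:L_2\to X$ by $\int\bar A(PF)\cdot v=\int F\cdot v$ for all $v\in X$, and let $T:=P\bar B$. Then

$$u_{k+1}=Tu_k+PQ_k.\tag{18}$$

Both $P$ and $T$ commute with rotations. So they preserve angular frequencies and are bounded in each $\|\cdot\|_{[j]}$. On $X$, the operator $T$ is self-adjoint and nonnegative.

If $w\in H^1_0$ has angular frequency $m$, then Poincaré's inequality along rays gives

$$\int_{R_h}|(\nabla w)^\varphi|^2\le\frac{m^2}{r_0^2}\int_{\{r>r_0\}}w^2\le Cm^2\int_\Omega|\partial_rw|^2.$$

Consequently,

$$\int_\Omega(\bar A-\bar B)[\nabla w]\ge c\Big(\int_\Omega|\partial_rw|^2+\int_{\Omega\setminus R_h}|\nabla w|^2\Big)\ge\frac{c'}{1+m^2}\int_\Omega\bar A[\nabla w].$$

On this frequency, $T^k$ thus has norm at most $(1-c'/(1+m^2))^k\le C(1+m^2)^2(1+k)^{-2}$. Summing over $m$, we obtain for $u\in X$

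$$\|T^ku\|_{[6]}\le C\|u\|_{[6]},\qquad\|T^ku\|_{[2]}\le C(1+k)^{-2}\|u\|_{[6]}.\tag{19}$$

*Step 3: pointwise bounds.* Let $E_k:=b_k+b_{k+1}+\|Q_k\|_{[2]}+S(Q_k)$. In $\{r>r_0/2\}$, Lemma 4.1 gives $|u_{k+1}^\varphi|+|\sigma_k^r|\le CE_k$. The radial component of (16) then shows $|u_{k+1}^r|\le\theta S_k+CE_k$ there.

In $\{r<r_0\}$ we have $(1+\mu)\operatorname{div}u_{k+1}=\operatorname{div}Q_k$ and $\operatorname{curl}u_{k+1}=0$. For fields $v$ with compact support in $\Omega$, the Morrey and Calderón–Zygmund inequalities give

$$\|v\|_{L_\infty}+\|Dv\|_{L_4}\le C(\|\operatorname{div}v\|_{L_4}+\|\operatorname{curl}v\|_{L_4}).$$

For $v=\chi u_{k+1}$ the right hand side is at most $C(S(Q_k)+\|u_{k+1}\|_{L_4})$. Moreover, $\|u_{k+1}\|_{L_4}\le(S_{k+1}E_k)^{1/2}$. Altogether,

$$S_{k+1}\le\theta S_k+CE_k+C(S_{k+1}E_k)^{1/2}.$$

By Young's inequality, $S_{k+1}\le\theta_1S_k+CE_k$ with a fixed $\theta_1<1$.

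Now assume $S_k+b_k\le c_0$ for a small constant $c_0$. All norms are finite, so we may absorb terms. From (17) and (18),

$$\|u_{k+1}\|_{[j]}\le C(1+S_{k+1})\|u_k\|_{[j]},\qquad j\in\{2,6\}.$$

Hence $E_k\le Cb_k+Cc_0(S_k+S_{k+1})$. For small $c_0$ we conclude, with a fixed $\theta_2<1$,

$$S_{k+1}\le\theta_2S_k+Cb_k\le1,\qquad\|Q_k\|_{[6]}\le C(S_k+b_k)\|u_k\|_{[6]}.\tag{20}$$

*Step 4: induction.* Define

$$M_K:=\max_{k\le K}\big(\|u_k\|_{[6]}+(1+k)^2(S_k+b_k)\big),$$

so that $M_0\le2\delta_*$. Suppose $M_K\le c_0$. Then (20) holds for $k\le K$ and gives $\|Q_k\|_{[6]}\le CM_K^2(1+k)^{-2}$. By (18),

$$u_k=T^ku_0+\sum_{i<k}T^{k-1-i}PQ_i.$$

We insert (19) and use $\sum_{i<k}(k-i)^{-2}(1+i)^{-2}\le C(1+k)^{-2}$. For $k\le K+1$ this yields

$$\|u_k\|_{[6]}+(1+k)^2b_k\le C(M_0+M_K^2).$$

Iterating the first inequality in (20) gives a bound of the same form for $(1+k)^2S_k$. Thus $M_{K+1}\le C_1(M_0+M_K^2)$ with some $C_1\ge1$. If $\delta_*$ is small, then $M_K\le2C_1M_0\le c_0$ follows for all $K$ by induction. □

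## 5 Failure of Local Convergence

We can now combine Sections 3 and 4.

**Theorem 5.1** (Cycling from Arbitrarily Good Starting Values). *Let $0<\mu<1/16$ and $\varepsilon>0$. There are a Lipschitz function $y_0\in H^1_0(\Omega)$ with $\|\nabla y_0\|_{L_\infty}<\varepsilon$ and an annulus $R_h\subset\Omega$ with the following property. All undamped Newton iterates $y_k$ for (1) are Lipschitz, and*

$$\lim_{k\to\infty}\big\|\nabla y_k-(-1)^k\,\tau\,\mathbf 1_{R_h}e_r\big\|_{L_\infty}=0,$$

*where $\tau>\sqrt5$ depends only on $\mu$. In particular, $(y_k)$ does not converge in the sense of distributions, and no subsequence converges to the solution.*

*Proof.* We may assume $\varepsilon<1$. Let $t_0:=\varepsilon/3$, and take $\eta_0,\delta,N$ from Lemma 4.3. Lemma 3.2 provides a regular Newton sequence $(\hat y_k)$ with

$$\|\nabla\hat y_0\|_{L_\infty}<2t_0,\qquad\sup_k|\nabla\hat y_k(0)-\xi_k^*|\le\delta.$$

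By Lemma 2.2 this sequence is bounded in $C^2$. So we can fix $r_0\in(0,1/2)$ such that $|\nabla\hat y_k(r_0n)-\xi_k^*|\le2\delta$ for all $k$ and $n$. By Lemma 4.3, the corresponding solution of (12) satisfies $(-1)^k\eta_k\to\tau$ uniformly.

Let $\delta_*$ be the constant of Lemma 4.4 for this $r_0$. Using Lemma 2.2 again, choose an even $K$ with

$$S(\nabla\hat y_K)+\|\nabla\hat y_K\|_{[6]}+\sup_n|\eta_K(n)-\tau|<\delta_*.$$

Now start Newton's method at $y_0:=\hat y_0+\eta_0\psi_h$. Then $\|\nabla y_0\|_{L_\infty}<3t_0=\varepsilon$. We have $\|\nabla\psi_h\|_{[6]}=|R_h|^{1/2}\to0$. Hence Lemma 4.2 shows that $u:=\nabla y_K-\tau\nabla\psi_h$ satisfies $S(u)+\|u\|_{[6]}\le\delta_*$ if $h$ is small. Fix such an $h$. By Lemma 4.2 the corresponding norms of all later iterates are finite. Lemma 4.4, applied to $(y_{K+k})_{k\ge0}$, completes the proof. □

*Remark 5.2.* With the unknown $\nabla y\in X\subset L_2$, equation (1) is a linear term plus a Nemyckii operator, as in [11, Section 3]. The function $f$ is analytic, and each of its derivatives is bounded. The linearized equation $\operatorname{div}(A(\nabla y)\nabla w)=\operatorname{div}F$ satisfies $\|\nabla w\|_{L_2}\le\mu^{-1}\|F\|_{L_2}$ at every $y$. For each $1<p<\infty$ it also satisfies $\|\nabla w\|_{L_p}\le C_p\|F\|_{L_p}$, uniformly for $\|\nabla y\|_{L_\infty}\le\varepsilon_p$. This follows from the $L_p$-estimate for the Laplacian by a Neumann series. So the condition $q<p$ in [11, Theorem 3.2] cannot be relaxed to $q=p<\infty$. This remains so if one admits only starting values from an $L_\infty$-neighbourhood and asks only for weak convergence.

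In $W^{1,p}$ with $p<\infty$, the failure of local convergence is elementary for all $\mu<\mu_c$, since the cycle $\pm\tau\psi_h$ is itself small. In $W^{1,\infty}$ the cycle is far from the solution, and the iteration has to carry a small error all the way there.

**Corollary 5.3.** *Let $0<\mu<1/16$ and $\varepsilon>0$. There is $c>0$ such that the following holds for every $K\in\mathbb N$.*

*(i) There is $y_0\in C_c^\infty(\Omega)$ with $\|\nabla y_0\|_{L_\infty}<\varepsilon$ and $\|\nabla y_k\|_{L_2}>c$ for all $k\le K$.*

*(ii) Discretize (1) by linear finite elements on a shape regular family of triangulations of inscribed polygons, with mesh size tending to $0$. On every sufficiently fine mesh there is a discrete starting value whose discrete Newton iterates satisfy the same inequalities.*

*Proof.* No iterate in Theorem 5.1 is zero, because $\mathcal N(0)=0$. The norms $\|\nabla y_k\|_{L_2}$ have a positive limit, so their infimum $2c$ is positive. Extend the starting value by zero, shrink it slightly and mollify it. This gives approximations in $H^1_0$ that belong to $C_c^\infty(\Omega)$ and still have $\|\nabla y_0\|_{L_\infty}<\varepsilon$. Now (i) follows from Lemma 2.1. The nodal interpolants of the function in (i) converge to it in $W^{1,\infty}$, so the same lemma gives (ii). □

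Thus, on any fixed $W^{1,\infty}$-ball around the solution, the number of steps needed to reach a sufficiently small fixed tolerance has no mesh independent bound.

*Remark 5.4.* We have not decided whether Newton's method converges from a $W^{1,\infty}$-neighbourhood for $1/16\le\mu\le\mu_c$. Nor do we know whether the starting value in Theorem 5.1 can be taken in $C^1$. The gradient of ours has small jumps across two circles.

### 5.1 Consequences for Optimal Control

For controls $u\in L_2(\Omega,\mathbb R^2)$ consider

$$\min J(u):=\int_\Omega\langle\nabla y\rangle+\frac\mu2|u|^2\,dx\qquad\text{s.t.}\quad\Delta y=\operatorname{div}u,\quad y|_{\partial\Omega}=0.\tag{21}$$

**Control-to-State Mapping.** The map $\Pi:u\mapsto\nabla y$ is the orthogonal projection of $L_2$ onto $X$. It is bounded on $L_p$ for all $1<p<\infty$, but it gains no integrability.

**Second Order Conditions.** The unique minimizer is $u_*=0$. At every control, the second derivative of $J$ in a direction $\delta u$ is at least $\mu\|\delta u\|_{L_2}^2$. The quadratic growth condition $J(u)\ge J(u_*)+\frac\mu2\|u-u_*\|_{L_2}^2$ holds globally.

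**Newton's Method.** The optimality condition is $\mu u+\Pi f(\Pi u)=0$, and a Newton step reads

$$\mu u_{k+1}+\Pi\big(f(\Pi u_k)+f'(\Pi u_k)\,\Pi(u_{k+1}-u_k)\big)=0.$$

It follows that $u_{k+1}\in X$ and $\Pi\,\Gamma(\Pi u_k,u_{k+1})=0$, which is (2). For $u_0=\nabla y_0$ we therefore obtain $u_k=\nabla y_k$ for all $k$.

By Theorem 5.1, if $0<\mu<1/16$, every $L_\infty$-neighbourhood of the optimal control of (21) contains a starting value from which the undamped Newton method does not converge. Without smoothing, second order sufficient conditions alone do not guarantee local convergence of Newton's method, even from an $L_\infty$-neighbourhood.
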